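# Sharp thresholds and a hitting time for low tubal rank tensor recovery using the Burer–Monteiro factorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a third-order tensor of tubal rank $r$ from randomly observed tubes, using the penalised Burer–Monteiro objective of Assoweh, Chrétien and Tamadazte. Suppose that the tubes of a well spread tensor are revealed one at a time. We prove that all local minima recover the tensor from the very step at which every row and every column contains $r$ observed tubes. One step earlier, the data do not determine the tensor. For general $\mu$-incoherent $n\times n\times n_3$ tensors of moderate rank and condition number we find two thresholds. Spurious local minima disappear at the sampling rate $(\frac12+o(1))\mu r\log(nn_3)/n$, and recovery is exact at twice this rate. Neither constant can be lowered.

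*Keywords:* Tensor completion, t-SVD, Burer–Monteiro approach, sharp threshold, hitting time

## 1. Introduction

Many imaging devices acquire a three-dimensional array one tube at a time, optical coherence tomography being a typical example [1]. Acquisition is faster if most tubes are skipped and later inferred. The t-SVD of [15] gives a notion of rank suited to this task, and completion of tensors of low tubal rank has been studied by convex programming [19] and by factorisation [1].

For $n\times n$ matrices of rank $r$ and incoherence $\mu$, the order of magnitude of the sampling rate is now settled. The lower bound of order $\mu r\log(n)/n$ from [4] is attained, up to a constant factor, by nuclear norm minimisation [11], [18] and by a specially designed nonconvex algorithm [12]; see also [3].

These results do not describe the local minima of the Burer–Monteiro factorised objective [2]. The absence of spurious local minima for matrix completion was proved in [9], [8] and sharpened in [5], [6]. Write $d=\max\{n_1,n_2\}$ and $n=\min\{n_1,n_2\}$, and let $\kappa$ be the condition number. The best rate we know of in the literature is that of [6, Theorem 2.5], for real matrices:
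$$p\ge C\max\{\mu r\log(d)/n,\ \ \mu^2r^2\kappa^2d/n^2\}.$$
For tubal tensors, [1, Theorem 4.1] states that all local minima are exact, and that a strict saddle property holds, when $p\ge C\mu^4r^6\kappa^6\log(d)/n$.

Much more precise results exist for some related problems. The Kuramoto energy on a growing random graph has no spurious local minima from the moment the graph is connected [14]. The identifiability threshold of generic tensors of fixed CP rank is known to first order [10].

Our aim is to reach this level of precision for the objective of [1], with the same tuning. We obtain three results.

- For every incoherent tensor with $n_3$ polynomial in $d$, the conclusions of [1] hold when
$$p\ge \frac{\mu r}{n}\max\{(1+\epsilon)\log(dn_3),\ C\kappa^{3/2}\log^2(2\mu r\kappa)\}.$$
- All local minima are already global when $1+\epsilon$ is replaced by $\frac12+\epsilon$, although the completion may not yet be unique. The constants $1$ and $\frac12$ are optimal.
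- For well spread tensors, the factor $\mu r$ and the length $n_3$ disappear from the leading term. Exact recovery by all local minima then begins with the first tube that makes recovery possible.

The earlier landscape proofs need the sampling operator to be a near isometry on the whole tangent space. At our rates this operator can be singular there, and handling this is the main difficulty.

### 1.1. The Tensor Completion Problem

Let $\mathcal M^\star\in\mathbb R^{n_1\times n_2\times n_3}$ be fixed. Give each pair $(i,j)\in[n_1]\times[n_2]$ an independent label $\omega_{ij}$, uniform on $[0,1]$. At time $p$ we observe the tubes $\mathcal M^\star(i,j,:)$ indexed by
$$\Omega=\Omega_p=\{(i,j):\omega_{ij}\le p\}.$$
For fixed $p$, each tube is observed independently with probability $p$. As $p$ increases, the tubes appear one by one in uniformly random order. We seek $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ with $\mathcal U*\mathcal V^\top=\mathcal M^\star$. Such a pair is called *exact*.

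### 1.2. Plan of the paper

Sections 2 and 3 contain the notation and the assumptions. The main results are stated in Section 4, and their optimality is the subject of Section 5. Section 6 lists what remains open. All proofs are in Section 7.

## 2. Preliminaries

### 2.1. Notations

For a matrix $A$, we write $A^*$ for its conjugate transpose and $\|A\|$ for its spectral norm. The inner product is $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\Omega$ is its restriction to the observed positions. The notation $(U;V)$ stands for $U$ stacked above $V$.

We view $\Omega$ as a bipartite graph whose vertices are the $n_1$ rows and the $n_2$ columns. For a vertex $x$, let $N_x\in\{n_1,n_2\}$ be the size of its side. We write $x\sim y$ for adjacency, and $F_{xy}$ for the entry of an $n_1\times n_2$ matrix $F$ at the pair $\{x,y\}$. A set $I$ of vertices has weight $\pi(I)=\sum_{x\in I}1/N_x$.

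### 2.2. Optimality Conditions

A *second-order critical point* of $f$ is a point at which $\nabla f=0$ and $\nabla^2f\succeq0$. Every local minimum is such a point.

**Definition 1** (see [8]). The function $f$ is $(\delta,\gamma,\zeta)$-*strict saddle* if every point with $\|\nabla f\|_F<\delta$ and $\lambda_{\min}(\nabla^2f)>-\gamma$ is within distance $\zeta$ of a local minimum.

## 3. Background on tensors and the tubal algebra

### 3.1. Fourier slices

Let $\hat{\mathcal A}^{(k)}$, $0\le k<n_3$, be the frontal slices of the discrete Fourier transform of $\mathcal A$ along its tubes. The t-product $*$ multiplies these slices, and the tensor transpose takes their conjugate transposes [15]. Parseval's identity reads $\|\mathcal A\|_F^2=n_3^{-1}\sum_k\|\hat{\mathcal A}^{(k)}\|_F^2$. A tensor is real if and only if its slices $k$ and $-k \bmod n_3$ are complex conjugates for all $k$.

### 3.2. Rank and incoherence

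We assume that every Fourier slice of $\mathcal M^\star$ has rank $r$, with compact SVD $X_k\Sigma_kY_k^*$ and singular values in $[\sigma_r^\star,\sigma_1^\star]$. We set $\kappa=\sigma_1^\star/\sigma_r^\star$. Let $z_x^{(k)}$ be the row of $(X_k;Y_k)$ at the vertex $x$. We assume $\mu$-*incoherence*:
$$N_x\|z_x^{(k)}\|^2\le\mu r\qquad\text{for all }x,k.$$
Rank and incoherence are thus required slice by slice, which is how they are used in the proofs of [1].

The following properties are needed only for Theorems 4.2 and 4.3.

**Definition 2.** The tensor is $(s,t)$-*diffuse* if, for every $k$, every unit vector $v\in\mathbb C^r$ and each side, at most a fraction $s$ of the vertices $y$ of that side satisfy $N_y|z_y^{(k)}v|^2<t$. It is in *general position* if any $r$ rows of any $X_k$, and any $r$ rows of any $Y_k$, are linearly independent.

### 3.3. An obstruction to recovery

Define
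$$G_x^{(k)}=\frac1p\sum_{y\sim x}z_y^{(k)*}z_y^{(k)},\qquad \theta_p=\min\Big\{1,\ \min_{k,x}\lambda_{\min}(G_x^{(k)})\Big\}.$$
Each $G_x^{(k)}$ has expectation $I_r$. If some vertex has degree less than $r$, then $\theta_p=0$. In general position the converse also holds.

## 4. Main results

Let $w_x^{(k)}$ be the rows of $(\hat{\mathcal U}^{(k)};\hat{\mathcal V}^{(k)})$. We study
$$f(\mathcal U,\mathcal V)=\frac2p\|\mathcal U*\mathcal V^\top-\mathcal M^\star\|_\Omega^2+\frac12\|\mathcal U^\top*\mathcal U-\mathcal V^\top*\mathcal V\|_F^2+\frac1{n_3}\sum_{k,x}\lambda_x\big(\|w_x^{(k)}\|-\alpha_x\big)_+^4,\tag{1}$$
where
$$\alpha_x^2=10^4\,\frac{\mu r\sigma_1^\star}{N_x},\qquad\lambda_x=10^{-7}\,\frac{N_x}{\mu r\kappa}.$$
This is the objective of [1, Theorem 4.1], with the tuning constants and the Parseval factor made explicit. Its minimum value is $0$.

**Theorem 4.1.** *Let $0<\epsilon\le\frac12$ and $K\ge1$. There is $C=C(\epsilon,K)$ with the following property. Assume that $n_3\le d^K$ and*
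$$p_0:=\frac{\mu r}{n}\max\Big\{\big(\tfrac12+\epsilon\big)\log(dn_3),\ C\kappa^{3/2}\log^2(2\mu r\kappa)\Big\}\le1.$$
*Then, with probability at least $1-20d^{-\epsilon/4}$, the following hold simultaneously for all $p\in[p_0,1]$.*

*(a) Every second-order critical point of $f$ is a global minimum.*

*(b) If $\theta_p>0$, all local minima are exact, and $f$ is $\big(\delta,\ \sigma_r^\star/4,\ C\delta/(\theta_p\sigma_r^\star)\big)$-strict saddle for every $0<\delta\le(\sigma_r^\star)^{3/2}d^{-5}n_3^{-1/2}$.*

*(c) If $p\ge(1+\epsilon)\mu r\log(dn_3)/n$, then $\theta_p\ge1/C$, so that (b) applies.*

The first term in $p_0$ dominates when $\kappa^{3/2}\log^2(2\mu r\kappa)=o(\log d)$. For bounded $\kappa$, this allows $\mu r$ up to $\exp(o(\sqrt{\log d}))$.

**Theorem 4.2.** *Let $0<\epsilon\le\frac12$, $K\ge1$ and $0<t\le1$. There are $s=s(\epsilon,K)>0$ and $C=C(\epsilon,K,t)$ with the following property. Assume that $n_3\le d^K$, that $\mathcal M^\star$ is $(s,t)$-diffuse, and that*
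$$p_0:=\frac1n\max\Big\{\big(\tfrac12+\epsilon\big)\log d,\ C(\mu r\kappa)^{3/2}\log^2(2\mu r\kappa)\Big\}\le1.$$
*Then, with probability at least $1-20d^{-\epsilon/4}$, statements (a) and (b) hold simultaneously for all $p\in[p_0,1]$.*

Let $\tau$ be the first time at which every row and every column contains $r$ observed tubes.

**Theorem 4.3 (hitting time).** *Fix $K$ and $t$, and let $s=s(\frac14,K)$. Let $d\to\infty$ with $n_3\le d^K$, $\log d=o(n)$ and $\mu r\kappa\le(\log d)^{3/5}$. Assume that $\mathcal M^\star$ is $(s,t)$-diffuse and in general position. Then, with probability tending to one, for every $p\in(0,1]$,*
$$\text{all local minima of }f\text{ are exact}\iff p\ge\tau.$$
*On the same event, the strict saddle property in (b) holds for all $p\ge\tau$.*

*Proofs.* See Sections 7.4 and 7.5. □

**Remark 1.** Let $n_1=n_2=n$ and let $r$ be fixed. The classical coupon collector estimate shows that $n\log n+(r-1)n\log\log n+O_{\mathbb P}(n)$ tubes have been observed at time $\tau$.

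A typical example for Theorem 4.3 has slices $A_kB_k^*$, where the rows of $A_k$ and $B_k$ are independent and uniform in the unit ball of $\mathbb R^r$ or $\mathbb C^r$. Concentration of the Gram matrices bounds $\mu$ and $\kappa$. The Vapnik–Chervonenkis inequality for slabs gives diffuseness, and general position holds almost surely.

## 5. Optimality of the thresholds

The condition $\theta_p>0$ in (b) is necessary for any method.

**Proposition 1.** *If $\theta_p=0$, then $f$ has a global minimum that is not exact. In particular, another tensor of tubal rank at most $r$ has the same observed tubes.*

**Proposition 2.** *Fix $\mu>1$, $K\ge1$ and $a>0$, and let $n_1=n_2=n\to\infty$ with $n_3\le n^K$. In each case below there is a $\mu$-incoherent tensor with $\kappa=1$ for which the conclusion holds with probability tending to one.*

*(i) If $a<1$, $r=n^{o(1)}$ and $p=a\mu r\log(n)/n$, then $\theta_p=0$.*

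*(ii) If $a<1$, $r=1$ and $p=a(\mu-1)\log(nn_3)/n$, then $\theta_p=0$.*

*(iii) If $a<\frac12$, $r=1$ and $p=a\mu\log(n)/n$, then $f$ has a local minimum that is not global. The tensor is $(1-1/\mu,1)$-diffuse and in general position.*

Part (i) is the block example of [4]. By (i) and (iii), neither leading constant in Theorem 4.1 can be lowered. Part (ii), with $\mu$ large, shows that the term $\log n_3$ in (c) is necessary and has the right coefficient. Part (iii), with $\mu$ close to $1$, shows that the constant $\frac12$ in Theorem 4.2 is also optimal.

## 6. Conclusion and Perspectives

In the regimes above, the objective (1) loses its spurious local minima at half the rate needed to guarantee a unique completion. For diffuse tensors in general position, its nonconvexity costs no additional observation.

We do not claim that the second terms in the two formulas for $p_0$ are optimal, and their constants are large. Theorem 4.3 does not cover Gaussian factors, for which $\mu r$ is at least of order $\log d$. Extending it to such factors, or to noisy tubes, would be a natural next step.

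## References

[1] M. I. Assoweh, S. Chrétien, and B. Tamadazte, *Low tubal rank tensor recovery using the Bürer-Monteiro factorisation approach. Application to optical coherence tomography*, hal-03716332.

[2] S. Burer and R. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Programming, **95**, 2003.

[3] J.-F. Cai, X. Lu, and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048, 2026.

[4] E. Candès and T. Tao, *The power of convex relaxation: near-optimal matrix completion*, IEEE Trans. on Information Theory, **56**, 2010.

[5] J. Chen and X. Li, *Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA*, J. Machine Learning Research, **20**, 2019.

[6] J. Chen, X. Li, and Z. Ma, *Nonconvex matrix completion with linearly parameterized factors*, arXiv:2003.13153, 2020.

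[7] U. Feige and E. Ofek, *Spectral techniques applied to sparse random graphs*, Random Structures and Algorithms, **27**, 2005.

[8] R. Ge, C. Jin, and Y. Zheng, *No spurious local minima in nonconvex low rank problems: a unified geometric analysis*, Int. Conf. on Machine Learning, 2017.

[9] R. Ge, J. D. Lee, and T. Ma, *Matrix completion has no spurious local minimum*, Advances in Neural Information Processing Systems, 2016.

[10] H. Hamaguchi and S. Tanigawa, *Sample complexity of low-rank tensor recovery from uniformly random entries*, arXiv:2408.03504, 2024.

[11] E. Hariri, *Optimal matrix completion*, arXiv:2611.40571, 2026.

[12] E. Hariri, *Optimal sampling and nonconvex recovery for matrix completion*, arXiv:2612.47139, 2026.

[13] I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, Symp. on Discrete Algorithms, 2016.

[14] V. Jain, C. Mizgerd, and M. Sawhney, *The random graph process is globally synchronizing*, arXiv:2501.12205, 2025.

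[15] M. Kilmer and C. Martin, *Factorization strategies for third-order tensors*, Linear Algebra and its Applications, **435**, 2011.

[16] J. Langford and J. Shawe-Taylor, *PAC-Bayes and margins*, Advances in Neural Information Processing Systems, 2002.

[17] J. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics, **12**, 2012.

[18] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, *Achieving order-optimal matrix completion via nuclear norm minimization*, arXiv:2612.05894, 2026.

[19] Z. Zhang and S. Aeron, *Exact tensor completion using t-SVD*, IEEE Trans. on Signal Processing, **65**, 2017.

## 7. Proofs of our results

The argument has two stages. The Hessian condition first places a critical point very close to the true factors, using an isometry estimate with a small additive error. The gradient condition then forces the objective to vanish. In this second stage we compare with a factorisation fitted to the well observed rows only.

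### 7.1. Reduction to one slice

By scaling, assume $\sigma_r^\star=1$. Parseval's identity gives $f=n_3^{-1}\sum_kf_k$, where $f_k$ depends only on the $k$-th slices. The slices with $0\le k\le n_3/2$ are free variables, real if $2k\equiv0 \pmod{n_3}$ and complex otherwise. Since the squared norm has the same weights,
$$\|\nabla f\|_F^2=\frac1{n_3}\sum_k\|\nabla f_k\|_F^2,\qquad\lambda_{\min}(\nabla^2f)=\min_k\lambda_{\min}(\nabla^2f_k).\tag{2}$$

We drop the index $k$ from matrices and write the slice as $M=X\Sigma Y^*$. Put
$$\nu=\mu r,\qquad L=\nu\kappa,\qquad D=pn,\qquad\|F\|_{\rm s}^2=p^{-1}\|F\|_\Omega^2,$$
so that $pn_1n_2=Dd$. For $W=(U;V)$ with rows $w_x$, let $E=UV^*-M$ and $Z=U^*U-V^*V$. Then
$$f_k(W)=2\|E\|_{\rm s}^2+\tfrac12\|Z\|_F^2+Q(W),\qquad Q(W)=\sum_x\lambda_x(\|w_x\|-\alpha_x)_+^4.$$
The gradient of the middle term is $2(UZ;-VZ)$. Since $\lambda_x\alpha_x^2=10^{-3}$, the rows of $\nabla Q$ are $c_xw_x$, where
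$$c_x=4\cdot10^{-3}(\varrho_x-1)_+^3/\varrho_x,\qquad\varrho_x=\|w_x\|/\alpha_x,$$
with $c_x=0$ if $w_x=0$. The true factors $W_0=(U_0;V_0)=(X\Sigma^{1/2};Y\Sigma^{1/2})$ have rows of norm at most $\sqrt{L/N_x}=\alpha_x/100$.

**Constants.** The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$. Let $C_0=60K$, and choose $\eta_0\in(0,1)$ with $1-\eta_0+\eta_0\log\eta_0\ge1-\epsilon/4$. Set

- $\chi=\kappa$ and $\eta=\eta_0$ for Theorem 4.1;
- $\chi=L$ and $\eta=t\eta_0/8$ for Theorem 4.2.

Let $\Lambda=C_1L\sqrt\chi$, where $C_1=C_1(K)\ge16$ is fixed in Lemma 6. In both theorems, $p\ge p_0$ gives $D\ge CL\sqrt\chi\log^2(2L)$. Hence
$$\chi D\ge\tfrac12L\log d,\qquad\Lambda\log^2D\le c\,\eta D,\tag{3}$$
where $c>0$ is as small as we wish when $C$ is large. In particular $D$ is large, $D\ge\frac12\log d$, and $\nu,\kappa\le\Lambda\le D\le d$.

A vertex is *weak* if $\lambda_{\min}(G_x)<\eta$. Let $B$ be the set of weak vertices. The only properties of the sample that we use are the following.

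**(A1)** Every vertex satisfies $\deg(x)\le C_0Dd/N_x$ and $p^{-1}\sum_{y\sim x}|M_{xy}|^2\le C_0\chi L/N_x$.

**(A2)** Every vertex set $I$ with $\pi(I)\le D^{-2}$ spans at most $C_0d\,\pi(I)$ edges.

**(A3)** Let $\Delta=(\Delta_U;\Delta_V)$ satisfy $N_x\|\Delta_x\|^2\le\Lambda$ for all $x$. For $F=\Delta_U\Delta_V^*$ and for $F=(U_0+\Delta_U)(V_0+\Delta_V)^*-M$,
$$\big|\|F\|_{\rm s}^2-\|F\|_F^2\big|\le0.02\|F\|_F^2+0.01\|\Delta\|_F^2+D^{-10}.$$

**(A4)** The set $B$ spans no edge, every vertex $y$ has at most $C_0d/N_y$ neighbours in $B$, and $\pi(B)\le C_0/D$.

### 7.2. Concentration inequalities

We use Chernoff's bound in the following form. If $\xi$ is a sum of independent variables with values in $[0,R]$, then
$$\mathbb P(\xi\ge u)\le(e\,\mathbb E\xi/u)^{u/R}.\tag{4}$$

**Lemma 1.** *With probability at least $1-4d^{-2}$, properties (A1)–(A3) hold in every slice for all $p\ge p_0$.*

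The proof of (A3) combines counting by magnitude levels, as in [13], with the change of measure used for PAC-Bayesian margin bounds [16].

*Proof.* We first fix $p$ and prove slightly stronger statements: (A1) and (A3) with halved right-hand sides, and (A2) for $\pi(I)\le2D^{-2}$.

*Property (A1).* The degree of $x$ has mean $Dd/N_x\ge D$. The second sum has mean at most $\kappa L/N_x$ and terms at most $L^2/(Dd)$. By (3) and (4), each bound fails with probability at most $d^{-C_0/4}$. There are at most $4d^{K+1}$ such bounds.

*Property (A2).* Fix the numbers of rows and of columns in $I$, both positive, and let $\varsigma=\pi(I)\in[1/d,2D^{-2}]$. There are at most $(e/\varsigma)^{2\varsigma d}\le\varsigma^{-4\varsigma d}$ such sets. Each spans on average at most $\varsigma^2Dd$ edges. By (4), it violates (A2) with probability at most
$$(e\varsigma D/C_0)^{C_0\varsigma d}\le\varsigma^{30\varsigma d}.$$
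As $\varsigma^{\varsigma d}\le1/d$, the total failure probability is at most $d^2\cdot d^{-26}$.

*Property (A3).* Treat the real and imaginary parts of $F$ separately, identify $\mathbb C^r$ with $\mathbb R^{2r}$, and multiply row $x$ by $\sqrt{N_x/\Lambda}$. Each part of $F_{ij}$ then equals $\Lambda\phi_{ij}/\sqrt{n_1n_2}$, where
$$\phi_{ij}=\langle b_i+v_i,b_j+v_j\rangle-\langle b_i,b_j\rangle.$$
The $b_x$ are fixed real vectors, the $v_x$ depend on $\Delta$, and all have norm at most $1$. Put $\Phi=\sum_x\|v_x\|^2$. Then $\Phi\le d\|\Delta\|_F^2/\Lambda$ and $\max\phi_{ij}^2\le9\min(1,\Phi)$.

Let $\gamma=10^{-3}$ and $\rho=1+\gamma$. Fix a level $u\in[D^{-7},3]$ that is an integer power of $\rho$. Take independent standard Gaussian vectors $g_1,\dots,g_m$ and independent standard Gaussian scalars $\xi_{xl}$. Define
$$\zeta_{xl}=\langle b_x+v_x,g_l\rangle+\xi_{xl},\qquad\hat\phi_{ij}=\frac1m\sum_{l=1}^m\zeta_{il}\zeta_{jl}-\langle b_i,b_j\rangle,\qquad\mathcal R=\{(i,j):|\hat\phi_{ij}|>u\}.$$
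Let $\mathbb Q_v$ be the law of $(g,\zeta)$. Conditioning on $g$ gives $\mathrm{KL}(\mathbb Q_v\|\mathbb Q_0)=m\Phi/2$.

Under $\mathbb Q_v$, the variable $\hat\phi_{ij}$ has mean $\phi_{ij}$, and each $\zeta_{xl}$ is a centred Gaussian of variance at most $5$. By Bernstein's inequality we can choose $m\lesssim u^{-2}\log D$, independently of $v$, so that $|\hat\phi_{ij}-\phi_{ij}|>u-u/\rho$ has probability at most $D^{-20}$. Thus
$$\mathbf 1\{|\phi_{ij}|>\rho u\}-D^{-20}\le\mathbb Q_v\big((i,j)\in\mathcal R\big)\le\mathbf 1\{|\phi_{ij}|>u/\rho\}+D^{-20}.\tag{5}$$

Let $\Psi_\pm=\pm\gamma(|\Omega\cap\mathcal R|-p|\mathcal R|)-\gamma^2p|\mathcal R|$. For each fixed set $\mathcal R$ we have $\mathbb E_\Omega e^{\Psi_\pm}\le1$. Put $\ell=(K+11)\log d$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbb Q_0}e^{\Psi_\pm}\le e^\ell$ outside an event of probability $2e^{-\ell}$. This event does not depend on $v$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb Q_v}\Psi\le\mathrm{KL}(\mathbb Q_v\|\mathbb Q_0)+\log\mathbb E_{\mathbb Q_0}e^\Psi$ then gives, for all $v$,
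$$\big|\mathbb E_{\mathbb Q_v}(|\Omega\cap\mathcal R|-p|\mathcal R|)\big|\le\gamma p\,\mathbb E_{\mathbb Q_v}|\mathcal R|+(m\Phi/2+\ell)/\gamma.$$

Let $A_\Omega(u)$ be the number of pairs in $\Omega$ with $|\phi_{ij}|>u$. Let $A(u)$ be $p$ times the number of all pairs with $|\phi_{ij}|>u$. Using (5), and $|\Omega|\le C_0Dd$ from (A1), we get
$$A_\Omega(\rho u)\le\rho A(u/\rho)+\mathrm{err}(u),\qquad(1-\gamma)A(\rho u)\le A_\Omega(u/\rho)+\mathrm{err}(u),\tag{6}$$
with $\mathrm{err}(u)\lesssim\Phi u^{-2}\log D+\log d+dD^{-19}$. We take a union bound over the $O(\log D)$ levels, the slices, the two forms of $F$ and their two parts.

For every $y\ge0$, summing a geometric series gives
$$\rho^{-2}y^2\le\sum_{u\in\rho^{\mathbb Z}}(1-\rho^{-2})u^2\,\mathbf 1\{y>u\}\le y^2.$$
Multiply (6) by $(1-\rho^{-2})u^2$ and sum over $D^{-7}\le u\le\max|\phi_{ij}|$. Larger levels contribute nothing to the left-hand sides, and smaller ones contribute $O(dD^{-13})$. Since $\rho^7<1.01$ and $(1-\gamma)\rho^{-6}>0.99$, we obtain
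$$\Big|\sum_\Omega\phi_{ij}^2-p\sum_{i,j}\phi_{ij}^2\Big|\le0.01\,p\sum_{i,j}\phi_{ij}^2+O\big(\Phi\log^2D+\min(1,\Phi)\log d+dD^{-13}\big).$$
The middle error term is absorbed by the first if $d\le D^{20}$, and by the last otherwise. After multiplication by $\Lambda^2/(Dd)$, the error becomes $O(\Lambda D^{-1}\log^2D\,\|\Delta\|_F^2+D^{-12})$. By (3), this proves (A3) with a halved right-hand side.

*All values of $p$.* The total failure probability for a fixed $p$ is at most $d^{-8}$. Apply the result on a grid in $[p_0,1]$ of mesh at most $d^{-6}$ with at most $3d^6$ points. With probability at least $1-d^{-2}$, no two labels are within $d^{-6}$ of each other. Then every $\Omega_p$ equals $\Omega_{p'}$ for a grid point $p'$ with $p'/p=1+O(d^{-5})$. The stronger statements at $p'$ imply (A1)–(A3) at $p$. □

The next lemma explains the constant $\frac12$: it marks the point at which adjacent weak vertices disappear. Setting aside a sparse set of exceptional vertices is also the strategy of [14].

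**Lemma 2.** *Let $\eta=\eta_0$ and $\bar d=dn_3$. Suppose that $p_0n/\nu\ge\max\{(\frac12+\epsilon)\log\bar d,\ C'\log(2\nu)\}$, where $C'=C'(\epsilon)$ is large. With probability at least $1-11\bar d^{-\epsilon/4}$, in every slice and for all $p\ge p_0$, property (A4) holds, and $B$ is empty if $pn\ge(1+\epsilon)\nu\log\bar d$.*

*Proof.* For $x,y$ on opposite sides, let $G_{xy}(p)$ be $G_x$ with the term of $y$ omitted. For $q\ge p_0$, let $\mathcal E_{xy}(q)$ be the event that $\lambda_{\min}(G_{xy}(p))<\eta_0$ for some $p\ge q$. It occurs whenever $x$ is weak at some time $p\ge q$.

For independent $r\times r$ matrices with $0\preceq A_l\preceq RI$ and $u>0$, [17, Lemmas 3.4 and 5.8] give
$$\mathbb E\operatorname{tr}e^{-u\sum A_l}\le r\exp\Big(-\frac{1-e^{-uR}}R\,\lambda_{\min}\Big(\sum\mathbb EA_l\Big)\Big).$$
For $G_{xy}(q)$ we may take $R=\nu/(qn)$, and its mean is at least $(1-\nu/n)I$.

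As $p$ decreases, $\mathbf 1\{\omega_{ij}\le p\}/p$ is a martingale. By convexity, $\operatorname{tr}e^{-uG_{xy}(p)}$ is a submartingale in the same direction. Doob's inequality with $u=R^{-1}\log(1/\eta_0)$ gives
$$\mathbb P(\mathcal E_{xy}(q))\le\beta(q):=e\,r\,e^{-(1-\epsilon/4)qn/\nu}.$$
Since $r\le\nu$ and $C'$ is large,
$$qn\,\beta(q)\le e^{-(1-\epsilon/2)qn/\nu}.\tag{7}$$
With $D_0=p_0n$ and $\beta=\beta(p_0)$, this yields $D_0\beta\le\bar d^{-(1+\epsilon)/2}$.

There are at most $2\bar d$ pairs formed by a vertex and a slice. By (7), the last assertion of the lemma fails with probability at most $2\bar d^{\,1-(1-\epsilon/2)(1+\epsilon)}\le2\bar d^{-\epsilon/4}$. Similarly, a weak vertex exists at some time $p\ge3p_0$ with probability at most $2\bar d\beta^3\le2\bar d^{-1/2}$. It remains to check (A4) for $p_0\le p\le3p_0$.

- The events $\mathcal E_{xy}(p_0)$, $\mathcal E_{yx}(p_0)$ and $\{\omega_{xy}\le3p_0\}$ are independent. So adjacent weak vertices occur in some slice with probability at most $3n_3D_0d\beta^2\le3\bar d^{-\epsilon}$.
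- For fixed $y$, the events $\mathcal E_{xy}(p_0)\cap\{\omega_{xy}\le3p_0\}$ are independent over $x$, and on average at most $3D_0\beta d/N_y$ of them occur. By (4), more than $9d/N_y$ occur with probability at most $(D_0\beta)^9\le\bar d^{-9/2}$.
- On a side of size $N$, the events that a vertex is weak at some time $p\ge p_0$ are independent. By (4), more than $9N/D_0$ of them occur with probability at most $(D_0\beta)^9$. Otherwise $\pi(B)\le18/D_0\le54/D$.

A union bound completes the proof. □

**Lemma 3.** *In the setting of Theorem 4.2, define $s$ by $(4s)^{\eta_0/2}=e^{-2K-6}$. With probability at least $1-15d^{-\epsilon/4}$, property (A4) holds in every slice for all $p\ge p_0$.*

*Proof.* Call $x$ *thin* if $\deg(x)<\eta_0Dd/N_x$. The thin vertices are the weak vertices, at level $\eta_0$, of the all-ones matrix, for which $\nu=r=n_3=1$. By Lemma 2, with probability at least $1-11d^{-\epsilon/4}$, they satisfy the three conditions of (A4) for all $p\ge p_0$. It therefore suffices to show that every weak vertex of every slice is thin.

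Fix a slice and a vertex $x$. The first $m$ neighbours of $x$ form a uniform $m$-subset of the opposite side. Take a $\frac12\sqrt{t/\nu}$-net of the unit sphere of $\mathbb C^r$, of size at most $(25\nu/t)^r\le e^{D_0}$, where $D_0=p_0n$. For a net point $v$, the probability that at least half of these neighbours satisfy $N_y|z_yv|^2<t$ is at most $2^ms^{m/2}$.

Sum over vertices, slices, net points and $m\ge\eta_0D_0$. As $d\le e^{2D_0}$, the total is at most
$$2d^{K+1}e^{D_0}\cdot2e^{-(2K+6)D_0}\le4d^{-3/2}.$$
Outside this event, let $x$ be a vertex that is not thin and let $v$ be any unit vector. Comparison with the nearest net point shows that at least half of the neighbours of $x$ satisfy $N_y|z_yv|^2\ge t/4$. Hence $v^*G_xv\ge tN_x\deg(x)/(8Dd)\ge\eta$. □

### 7.3. The sampling operator on the tangent space

In Lemmas 4–8 we assume (A1)–(A4), and the arguments are deterministic. We first split the vertices into heavy and light ones, in the spirit of [7].

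**Lemma 4.** *Let $h_x\ge0$, $\bar h=\sum_xh_x/N_x$ and $I=\{x:h_x>D^3\bar h\}$. Then the sum of $\min(h_x,h_y)$ over the edges $xy$ meeting $I$ is at most $2C_0d\bar h$.*

*Proof.* Write $\min(h_x,h_y)=\int_0^\infty\mathbf 1\{h_x>u,\,h_y>u\}\,du$. Since $\pi(I)\le D^{-3}$, property (A1) shows that at most $C_0d/D^2$ edges meet $I$. The range $u\le D^2\bar h$ thus contributes at most $C_0d\bar h$.

For larger $u$ we have $\pi(\{h>u\})\le D^{-2}$. By (A2), this range contributes at most $C_0d\int_0^\infty\pi(\{h>u\})\,du=C_0d\bar h$. □

For $a=(a_U;a_V)$ with rows $a_x$, put $T(a)=a_UY^*+Xa_V^*$.

**Lemma 5.** *If $a$ vanishes on $B$ and $X^*a_U=0$, then $\|T(a)\|_{\rm s}^2\ge\frac\eta{20}\|a\|_F^2$.*

*Proof.* Normalise so that $\|a\|_F=1$. The two terms of $T(a)$ are orthogonal, so $\|T(a)\|_F=1$. Apply Lemma 4 with $h_x=N_x\|a_x\|^2$. Write $a=a'+a''$, where $a''$ is the restriction of $a$ to $I$.

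We have $T(a)_{ij}=t_1+t_2$ with $t_1=a_iz_j^*$ and $t_2=z_ia_j^*$. On the edges meeting $I$, use
$$|t_1|^2+|t_2|^2\le2|t_1+t_2|^2+3\min(|t_1|^2,|t_2|^2)\le2|T(a)_{ij}|^2+\frac{3\nu\min(h_i,h_j)}{n_1n_2}.$$
On the other edges, $T(a)=T(a')$. Summing over all edges gives
$$\sum_{x\in I}a_xG_xa_x^*+\|T(a')\|_{\rm s}^2\le2\|T(a)\|_{\rm s}^2+6C_0\nu/D.\tag{8}$$
By (3), it suffices to show that the left-hand side is at least $\eta/9$. If $\|a''\|_F\ge1/3$, this holds because $I$ contains no weak vertex.

Otherwise, $\|T(a')\|_F\ge1-\sqrt2/3>0.52$. Apply the second form of (A3) to $\Delta=D^{-3}a'\Sigma^{-1/2}$. Then
$$D^3F=T(a')+D^{-3}S',\qquad S'=a'_U\Sigma^{-1}a_V'^*.$$
We have $\|S'\|_F\le1$. Since $h\le D^3$ outside $I$, property (A1) gives $\|S'\|_{\rm s}^2\le C_0D^3$. Thus $\|D^3F\|_F\ge1/2$, and (A3) yields
$$\|D^3F\|_{\rm s}^2\ge0.98/4-0.01-D^{-4}>0.2.$$
Hence $\|T(a')\|_{\rm s}\ge\sqrt{0.2}-O(D^{-3/2})\ge1/3$. □

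### 7.4. Proof of Theorems 4.1 and 4.2

Fix a point $W$ such that
$$\|\nabla f_k(W)\|_F\le\delta\le d^{-5},\qquad\lambda_{\min}(\nabla^2f_k(W))\ge-\tfrac14.\tag{9}$$
The function $f_k$ is invariant under right multiplication of $W$ by a unitary matrix (orthogonal for a real slice). We may therefore assume that $W_0^*W$ is Hermitian and positive semidefinite.

#### 7.4.1. Study of the Hessian

As in [9], [8], we begin by bounding the rows of $W$.

**Lemma 6.** *For a suitable $C_1=C_1(K)$, we have $N_x\|w_x\|^2\le\Lambda/4$ for all $x$.*

*Proof.* Let $x$ maximise $\varrho_x$. It also maximises $c_x$, and we may assume $\varrho_x>1$.

We claim that $2\|Z\|\le c_x/2+2$. Suppose that $\|Z\|\ge1$ and, by the symmetry between $U$ and $V$, that $Zv=\|Z\|v$ for a unit vector $v$. Then $\|Wv\|\ge1$ and $\|Vv\|^2\le\frac12\|Wv\|^2$. The direction $(Uvv^*;-Vvv^*)$ leaves $UV^*$ unchanged to first order. Testing the gradient against it gives
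$$\delta\|Wv\|\ge(2\|Z\|-c_x/2)\|Wv\|^2,$$
which proves the claim.

Next, test the gradient against the direction equal to $w_x$ in row $x$ and to zero elsewhere. Since $4\operatorname{Re}\big(\overline{E_{xy}}(E_{xy}+M_{xy})\big)\ge-|M_{xy}|^2$, property (A1) gives
$$c_x\|w_x\|^2\le C_0\chi L/N_x+2\|Z\|\|w_x\|^2+\delta\|w_x\|.$$
As $\delta\le\alpha_x\le\|w_x\|$, it follows that $(c_x/2-3)\varrho_x^2\le C_0\chi$. The formula for $c_x$ now gives $\varrho_x^4\lesssim\chi$. Thus $N_y\|w_y\|^2=10^4L\varrho_y^2\lesssim L\sqrt\chi$ for every $y$. □

The next proof uses the direction of improvement and the algebraic identities of [8]. We include the computations, since the slices are complex. Put $\Gamma=4\|E\|_F^2+\|Z\|_F^2$.

**Lemma 7.** *We have $\|W-W_0\|_F^2\le\Gamma$ and $\|W-W_0\|_F\le20D^{-5}$.*

*Proof.* Let $\Delta=W-W_0$, $J=\Delta^*\Delta$ and $A=W_0^*\Delta$. The matrix $A$ is Hermitian and $2\Sigma+A\succeq0$. Expanding the squares gives
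$$\Gamma=\|WW^*-W_0W_0^*\|_F^2+2\|U_0^*U-V_0^*V\|_F^2$$
and
$$\begin{aligned}\|WW^*-W_0W_0^*\|_F^2&=4\langle\Sigma,J\rangle+2\|A\|_F^2+4\langle A,J\rangle+\|J\|_F^2\\&=2\langle2\Sigma+A,J\rangle+2\|A+J/2\|_F^2+\tfrac12\|J\|_F^2\\&=(4-2\sqrt2)\langle2\Sigma+A,J\rangle+\|\sqrt2A+J\|_F^2+4(\sqrt2-1)\langle\Sigma,J\rangle.\end{aligned}$$
Hence $\|J\|_F^2\le2\Gamma$ and $\|\Delta\|_F^2\le\Gamma$.

For a function $g$, write $\mathcal K(g)=\nabla^2g(W)[\Delta,\Delta]-4\langle\nabla g(W),\Delta\rangle$. Let $S=\Delta_U\Delta_V^*$ and $S_Z=\Delta_U^*\Delta_U-\Delta_V^*\Delta_V$. At the point $W+u\Delta$, the residual is $E+u(E+S)+u^2S$, and the same formula holds with $Z$ and $S_Z$. Therefore
$$\mathcal K(f_k)=4\|S\|_{\rm s}^2-12\|E\|_{\rm s}^2+\|S_Z\|_F^2-3\|Z\|_F^2+\mathcal K(Q).$$

We bound $\mathcal K(Q)$ row by row. Let $b=\|w_x\|$. Rows with $b\le\alpha_x$ contribute zero. Otherwise, the Hessian of the penalty in this row has norm at most $12\lambda_x(b-\alpha_x)^2$. Moreover $\|\Delta_x\|\le1.01b$ and $\langle w_x,\Delta_x\rangle\ge0.99b^2$.

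- If $b\ge5\alpha_x$, the contribution is at most $\lambda_x(b-\alpha_x)^2b\,[12.25b-15.84(b-\alpha_x)]\le0$.
- If $b<5\alpha_x$, it is at most $192\lambda_x\alpha_x^2\|\Delta_x\|^2\le0.2\|\Delta_x\|^2$.

By Lemma 6, property (A3) applies to $S$ and to $E$. Using $4\|S\|_F^2+\|S_Z\|_F^2=\|J\|_F^2$, we get
$$\mathcal K(f_k)\le1.02\|J\|_F^2-2.94\,\Gamma+0.36\|\Delta\|_F^2+16D^{-10}\le-\tfrac12\|\Delta\|_F^2+16D^{-10}.$$
On the other hand, (9) gives $\mathcal K(f_k)\ge-\frac14\|\Delta\|_F^2-4D^{-5}\|\Delta\|_F$. Solving the resulting quadratic inequality yields $\|\Delta\|_F\le20D^{-5}$. □

#### 7.4.2. End of the proof

**Lemma 8.** *If $\delta=0$, then $f_k(W)=0$. If $\theta_p>0$, then $\|W-W_0\|_F\lesssim\delta/(\eta\theta_p)$.*

*Proof.* For a matrix whose rows are indexed by vertices, the subscript $g$ means that the rows in $B$ are replaced by zero.

*Step 1: a factorisation fitted to the rows outside $B$.* By (A4) and (3), $X_g^*X_g\succeq(1-C_0\nu/D)I\succeq\frac12I$. Define
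$$H=I+\Sigma^{-1/2}(X_g^*X_g)^{-1}X_g^*(U-U_0).$$
Lemma 7 gives $\|H-I\|_F\le40D^{-5}$. Put
$$W_1=\big(U_0H;\ V_0(H^*)^{-1}\big),\qquad\Delta=W-W_1,\qquad S=\Delta_U\Delta_V^*.$$
Then $W_1$ is a factorisation of $M$, its rows have norm at most $2\sqrt{L/N_x}$, and $X_g^*\Delta_U=0$. Lemmas 6 and 7 give $N_x\|\Delta_x\|^2\le\Lambda$ and $\|\Delta\|_F\lesssim\sqrt\kappa D^{-5}$. In particular, $\|\Delta\|_F\le D^{-4}$.

Let $a=(\Delta_UH^{-1}\Sigma^{1/2};\ \Delta_VH^*\Sigma^{1/2})$ and $a_B=a-a_g$. Then
$$E=T(a)+S,\qquad\|\Delta_x\|\le2\|a_x\|,$$
and $a_g$ satisfies the hypotheses of Lemma 5.

*Step 2: the quadratic term is controlled by $a_g$ alone.* Let $h_x=N_x\|(\Delta_g)_x\|^2$, so that $\bar h=\|\Delta_g\|_F^2\le D^{-8}$. Let $I$ be as in Lemma 4. Each edge satisfies
$$p^{-1}|S_{xy}|^2\le\frac{N_x\|\Delta_x\|^2\cdot N_y\|\Delta_y\|^2}{Dd}.$$
There are three kinds of edges.

- An edge meeting $B$ has exactly one end in $B$. By (A4), these edges contribute at most $C_0\Lambda\bar h/D$.
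- The other edges meeting $I$ contribute at most $2C_0\Lambda\bar h/D$, by Lemma 4.
- The remaining edges contribute at most $C_0D^3\bar h^2$, by (A1).

Consequently,
$$\|S\|_{\rm s}^2\lesssim(\Lambda/D)\|a_g\|_F^2.\tag{10}$$

*Step 3: the residual controls $a$.* On $\Omega$, write $T(a_g)=T'+T''$, where $T''$ is the part carried by the edges meeting $B$. By incoherence and (A4), $\|T''\|_{\rm s}^2\le C_0\nu\|a_g\|_F^2/D$.

On $\Omega$ we have $T'+T(a_B)=E-S-T''$, and the two terms on the left have disjoint supports. Lemma 5 gives $\|T'\|_{\rm s}^2\ge\frac\eta{20}\|a_g\|_F^2-\|T''\|_{\rm s}^2$. Since $B$ spans no edge,
$$\|T(a_B)\|_{\rm s}^2=\sum_{x\in B}a_xG_xa_x^*\ge\theta_p\|a_B\|_F^2.$$
Combining these facts with (10) and (3), we obtain
$$\frac\eta{40}\|a_g\|_F^2+\theta_p\|a_B\|_F^2\le3\|E\|_{\rm s}^2.\tag{11}$$
By (10) and (3) again, $\|S\|_{\rm s}\le\frac12\|E\|_{\rm s}$. This holds even when $\theta_p=0$.

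*Step 4: the gradient.* Let $P=\sum_xc_x\|w_x\|^2\ge0$. The direction $(UZ;-VZ)$ leaves $UV^*$ unchanged to first order. Testing the gradient against it gives
$$2\|WZ\|_F^2\le\delta\|WZ\|_F+P\|Z\|.$$
The smallest singular value of $W$ is at least $\sqrt2-20D^{-5}\ge1$. Hence
$$2\|Z\|_F\le2\|WZ\|_F\le\delta+P.\tag{12}$$

Now test the gradient against $\Delta$. The data term contributes at least $4\|E\|_{\rm s}^2-4\|E\|_{\rm s}\|S\|_{\rm s}\ge2\|E\|_{\rm s}^2$. The penalty contributes at least $P/2$, because $c_x>0$ only when $\|w_x\|>\alpha_x$, while row $x$ of $W_1$ has norm at most $\alpha_x/2$. By (12), the balancing term contributes at least $-(\delta+P)\|\Delta\|_F$. As $\|\Delta\|_F\le1/4$, we conclude that
$$2\|E\|_{\rm s}^2+P/4\le2\delta\|\Delta\|_F.\tag{13}$$

If $\delta=0$, then $\|E\|_{\rm s}=P=0$. It follows that $Q(W)=0$, and $Z=0$ by (12). Thus $f_k(W)=0$.

If $\theta_p>0$, then (11), (13) and $\|\Delta\|_F\le2\|a\|_F$ give $\|a\|_F\lesssim\delta/(\eta\theta_p)$. Moreover $\|E\|_F\le\sqrt2\|a\|_F+\|\Delta\|_F^2\lesssim\|a\|_F$, and $\|Z\|_F\lesssim\delta$ by (12) and (13). The first inequality of Lemma 7 finishes the proof. □

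We can now conclude. By Lemmas 1–3, in the setting of either theorem, (A1)–(A4) hold in all slices and for all $p\ge p_0$ with probability at least $1-20d^{-\epsilon/4}$.

By (2), every slice of a second-order critical point of $f$ satisfies (9) with $\delta=0$. Lemma 8 then gives (a), and also exactness when $\theta_p>0$.

Suppose next that $\theta_p>0$, $\|\nabla f\|_F<\delta\le d^{-5}n_3^{-1/2}$ and $\lambda_{\min}(\nabla^2f)>-1/4$. By (2), each slice satisfies (9) with $\delta_k=\|\nabla f_k\|_F$ in place of $\delta$. It is therefore within $O(\delta_k/(\eta\theta_p))$ of a rotation of its true factors. Choose conjugate rotations in conjugate slices. By Parseval's identity and (2), the pair $(\mathcal U,\mathcal V)$ is within $O(\delta/(\eta\theta_p))$ of an exact global minimum. Undoing the scaling $\sigma_r^\star=1$ proves (b).

Finally, (c) is the last assertion of Lemma 2. □

### 7.5. Proof of Theorem 4.3 and of the propositions

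*Proof of Proposition 1.* By symmetry, suppose that $G_i$ is singular in some slice for a row $i$. Choose a nonzero row vector $b$, real if the slice is real, with $bz_j^*=0$ for all $j\sim i$. For $u>0$, the matrix $M'=M+u\,e_ibY^*$ has rank at most $r$, differs from $M$, and agrees with it on $\Omega$.

The squared row norms of the balanced factors of $M'$ are the diagonal entries of $(M'M'^*)^{1/2}$ and $(M'^*M')^{1/2}$. These are continuous in $u$, so the penalty vanishes for small $u$. Use these factors in the given slice, their conjugates in the conjugate slice, and the true factors elsewhere. This gives a zero of $f$ that is not exact. □

*Proof of Theorem 4.3.* Apply Theorem 4.2 with $\epsilon=1/4$. For large $d$ we have $p_0=\frac34\log(d)/n=o(1)$. At time $p_0$, the $d$ vertices of the larger side are isolated independently, each with probability $d^{-3/4+o(1)}$. Hence $\tau>p_0$ with probability tending to one. By general position, $\theta_p>0$ exactly when $p\ge\tau$. Apply statement (b) for $p\ge\tau$ and Proposition 1 for $p<\tau$. □

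*Proof of Proposition 2.* (i) Let the columns of $X$ be the normalised indicators of $r$ disjoint sets of size $h=\lceil n/(\mu r)\rceil$, and let all Fourier slices equal $XX^*$. The rows have no observation in the first set independently, each with probability $(1-p)^h=n^{-a+o(1)}$. With probability tending to one some row has none, and its matrix $G_i$ is singular.

(ii) Choose $q\in(1/\mu,1)$ and $\gamma>0$ so that $a'=(1+\gamma)a(\mu-1)q/(1-q)<1$. For $0\le k\le n_3/2$, let $J_k$ contain each column independently with probability $q$. Let slice $k$ and its conjugate equal $\mathbf 1\mathbf 1_{J_k}^*/\sqrt{n|J_k|}$. With probability tending to one, $|J_k|\ge n/\mu$ for all $k$, so the tensor is $\mu$-incoherent.

Also with probability tending to one, all degrees in $\Omega$ are $n^{o(1)}$ and half of the rows have degree at most $(1+\gamma)pn$. A greedy choice then gives $n^{1-o(1)}$ such rows with disjoint neighbourhoods. Given $\Omega$, the events that the neighbourhood of a chosen row misses $J_k$ are independent over the rows and over $k$. Each has probability at least $(1-q)^{(1+\gamma)pn}\ge(nn_3)^{-a'}$. There are $(nn_3)^{1-o(1)}$ of them, so one occurs with probability tending to one. Averaging yields a deterministic choice of the sets $J_k$.

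(iii) Let $h=\lceil n/\mu\rceil$ and $I=\{1,\dots,h\}$. For $0\le\gamma\le1$, let $x_\gamma$ be the unit vector proportional to $\mathbf 1_I+\gamma\mathbf 1_{I^c}$, and let all Fourier slices equal $x_\gamma x_\gamma^*$. For $\gamma>0$, this tensor has the stated incoherence, diffuseness and general position. Denote by $g_\gamma$ the objective of its real slice $k=0$. It suffices to find a non-global local minimum of $g_\gamma$, and to use the true factors in the other slices.

Let $N$ be the number of isolated edges of the graph $\Omega\cap(I\times I)$. Then
$$\mathbb EN=h^2p(1-p)^{2h-2}=n^{1-2a+o(1)},\qquad\mathbb E[N(N-1)]=h^2(h-1)^2p^2(1-p)^{4h-6}\sim(\mathbb EN)^2.$$
So, with probability tending to one, there are two isolated edges $(i,j)$ and $(i',j')$. We choose them using this subgraph only. The graph $\Omega\cap(I^c\times I^c)$ has average degree tending to infinity, so one of its components contains all but $o(n)$ of its vertices. The edges between $I$ and $I^c$ are independent of both subgraphs. Hence, with probability tending to one, both $i$ and $i'$ have a neighbour in that component, and they are joined by a path in $\Omega$. Fix such an $\Omega$.

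Let $W_-$ be obtained from $(x_0;x_0)$ by changing the signs at the row $i$ and at the column $j$. Since $(i,j)$ is isolated in $I\times I$, we have $g_0(W_-)=0$. The point $W_-$ lies in the bounded open set
$$\mathcal O=\{W:\ w_iw_{i'}<0\ \text{ and }\ |w_x|<2\alpha_x\text{ for all }x\}.$$
On the boundary of $\mathcal O$, either the penalty is positive or a nonzero observed entry is fitted by zero. Thus $g_0>0$ on this compact boundary. For all small $\gamma>0$ it follows that $g_\gamma(W_-)<\min_{\partial\mathcal O}g_\gamma$, so $g_\gamma$ has a local minimum in $\mathcal O$.

This minimum is not global. Indeed, all entries of $x_\gamma x_\gamma^*$ are positive, so a zero of $g_\gamma$ satisfies $w_xw_y>0$ on every edge. Along the path from $i$ to $i'$, this would force $w_iw_{i'}>0$.

For each $n$ there are finitely many sets $\Omega$. A single $\gamma>0$, fixed before sampling, therefore works for all of those considered above. □
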